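# Basis preconditioners along the central path of nearly totally unimodular linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of iterations, and of different preconditioners, that a path-following Interior Point (IP) method needs on a linear program with strictly feasible primal and dual. Suppose that the constraint matrix has $m$ columns and circuit imbalance $\kappa$, and that it differs from a totally unimodular matrix by a matrix of rank $k$. For all costs and right-hand sides, the central path is covered by $O(\sqrt{k+1}\,m^{3/2}\log^{7/2}m\,\log(m\kappa))$ nearly straight pieces. On each piece, one basis stays of maximum weight up to a factor of two in every exchange. Given $\kappa$ and a well-centred starting point, a predictor-corrector method in exact arithmetic finds an optimal solution in the same order of iterations. The best earlier bound known to us has exponent $5/2$, even for totally unimodular matrices. For those matrices the exponent $3/2$ is optimal: some Min Cost Flow (MCF) problems force $\Omega(m^{3/2})$ path-following steps and as many changes of any triangulated subgraph preconditioner.

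*Key words:* Min Cost Flow problems, Interior Point algorithms, basis preconditioners, total unimodularity, side constraints.

## 1. Introduction

The Min Cost Flow (MCF) problem is the best-known example of a linear program

$$\min\{cx:\ Ex=b,\ x\ge0\}\tag{1}$$

whose matrix is totally unimodular (TU). Here $E$ is $n\times m$ of full row rank, and $m\ge3$. Capacities are represented by slack variables. Many models add a few side constraints or side variables to such a matrix.

An Interior Point (IP) method reduces (1) to a sequence of systems

$$M\,\Delta y=d,\qquad M=E\Theta E^T,\tag{2}$$

with $\Theta$ diagonal and positive. On networks these are commonly solved by conjugate gradients, with a preconditioner

$$M_S=E_S\Theta_SE_S^T\tag{3}$$

built from a set $S$ of columns. The classical choice is a maximum-weight spanning tree [15]. Frangioni and Gentile [9] enlarged it to a triangulated subgraph, which can still be factorized without fill-in. Their analysis concerns a single system, and $S$ is selected again at each iteration.

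Our aim is to analyse the whole run. How many systems must be solved, and how many sets $S$ are needed, when $b$ and $c$ are arbitrary?

We answer in terms of two parameters of $E$. One is the least rank $k$ of $E-E_0$ over all TU matrices $E_0$. The other is the circuit imbalance $\kappa$, recalled in Section 3. Put

$$\Lambda=\sqrt{k+1}\;m^{3/2}\,\log^{7/2}m\;\log(m\kappa).$$

Assume that (1) and its dual are strictly feasible. We prove that the central path is covered by $O(\Lambda)$ nearly straight pieces, and that on each of them a single basis $S$ gives condition number at most $2\kappa^2mn$ (Theorem 6.1). We then give an IP method that finds an exact optimum in $O(\Lambda)$ iterations (Theorem 6.2). It needs $\kappa$, a well-centred starting point and exact arithmetic, and it solves $O(\log\log(m\kappa))$ systems (2) per iteration. With $\tilde O$ hiding powers of $\log m$, this gives the following bounds.

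| Matrix $E$ | Iterations, and bases covering the path |
|---|---|
| any TU matrix | $\tilde O(m^{3/2})$ |
| TU with $O(1)$ side rows and columns, having integer entries of magnitude $m^{O(1)}$ | $\tilde O(m^{3/2})$ |
| any matrix | $\tilde O(\sqrt n\,m^{3/2}\log(m\kappa))$ |

The first two bounds are optimal for path following, up to logarithmic factors (Theorem 7.1). We do not know the optimal dependence on $k$. All these results count iterations and bases; we do not claim a better running time than the fastest MCF algorithms [4, 13].

The paper is organized as follows. Section 2 collects the facts on IP methods that we need, and Section 3 reviews earlier work. Section 4 reduces the geometry of the central path to a counting problem, which Section 5 solves. Section 6 derives the upper bounds and Section 7 the lower bounds. Section 8 concludes.

## 2. Interior Point algorithms

Let $A$ be the set of columns, which we call *elements*, and let $W=\ker E$. A vector $z\ge0$ is dual feasible if $z-c\in W^\perp$. Throughout, we assume that positive feasible $x$ and $z$ exist, and we fix an optimal pair $(x^*,z^*)$. Since $x-x^*$ is orthogonal to $z-z^*$, the gap of any feasible pair is

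$$xz=x^*z+xz^*.\tag{4}$$

The *central path* consists of the feasible pairs $(x(\mu),z(\mu))$ with $x_e(\mu)z_e(\mu)=\mu$ for all $e$, where $\mu>0$. The weights in (2) are $\theta_e=x_e/z_e$. On the path they equal $x_e(\mu)^2/\mu$.

The *parameter* of a positive feasible pair is $\mu=xz/m$. Write $X$ and $Z$ for the diagonal matrices of $x$ and $z$. The pair belongs to $\mathcal N(\gamma)$ if $\|Xz/\mu-\mathbf 1\|\le\gamma$ in the Euclidean norm. Newton directions satisfy

$$Z\Delta x+X\Delta z=\nu\mathbf 1-Xz,\qquad \Delta x\in W,\quad\Delta z\in W^\perp,$$

and each requires one system (2). The choice $\nu=0$ gives the *predictor* direction and $\nu=\mu$ the *centring* direction. For $\gamma\le1/4$, a full centring step from $\mathcal N(\gamma)$ preserves $\mu$, stays in $\mathcal N(\gamma)$ and ends in $\mathcal N(\gamma^2)$ [11].

The following fact is standard. Quotients of vectors are taken componentwise.

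**Lemma 2.1.** *If $(x,z)\in\mathcal N(\gamma)$ has parameter $\mu$ and $\gamma\le1/4$, then $x/x(\mu)$ and $z/z(\mu)$ are within distance $O(\gamma)$ of $\mathbf 1$.*

**Proof:** Call the two vectors $u$ and $v$. Orthogonality gives $\sum_e(u_e-1)(v_e-1)=0$, that is,

$$\sum_e(\sqrt{u_e}-\sqrt{v_e})^2=\sum_e(\sqrt{u_ev_e}-1)^2.$$

The right-hand side is at most $\gamma^2$. Thus both $\sqrt u-\sqrt v$ and $\sqrt{uv}-\mathbf 1$ have norm at most $\gamma$, which implies the claim. □

For $B\subseteq A$, let $\ell_B(\mu)$ have coordinates $\ln x_e(\mu)$ for $e\in B$ and $\ln z_e(\mu)$ for $e\notin B$. If $\ell_B$ is constant on an interval, the central path is straight there. We therefore use the length of $\ell_B$ to measure bending.

**Lemma 2.2.** *The length of $\ell_B$ on $[\mu,\mu']$ is at most*

$$\Big(\ln(\mu'/\mu)\sum_e\big(\ell_B(\mu')-\ell_B(\mu)\big)_e\Big)^{1/2}.$$

**Proof:** Let a dot denote differentiation in $\ln\mu$, and write $\ell=\ell_B$. The numbers $\dot x_e/x_e$ and $\dot z_e/z_e$ add up to one, and the sum over $e$ of their products is $\dot x\dot z/\mu=0$. Hence $\sum_e\dot\ell_e(1-\dot\ell_e)=0$, or $\|\dot\ell\|^2=\sum_e\dot\ell_e$. Integrate and apply the Cauchy–Schwarz inequality. □

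## 3. Basis preconditioners and known iteration bounds

An *elementary vector* of a subspace is a nonzero vector of minimal support. Every vector of the subspace is a sum of at most $m$ elementary vectors that conform to it in sign. The *circuit imbalance* $\kappa$ is the largest ratio between the absolute values of two nonzero entries of an elementary vector of $W$ or $W^\perp$; see [8].

For a TU matrix, $\kappa=1$. For an integer matrix, $\kappa$ is at most the largest absolute subdeterminant. In particular, suppose that deleting $k'$ rows and columns in all, with integer entries of magnitude at most $\Delta$, leaves a TU matrix. Then $k\le k'$, and Laplace expansion gives $\kappa\le(m\Delta)^{k'}$. Taking $E_0=0$ shows that $k\le n$ always holds.

Call a basis $T$ *$\gamma$-maximal* for weights $\theta$ if $\theta_e\le\gamma\theta_f$ whenever $e\notin T$ and $f\in T$ lies on the fundamental circuit of $e$. The 1-maximal bases are those of maximum weight. If $T$ is 2-maximal, the squared entries of $\Theta_T^{-1/2}E_T^{-1}E\Theta^{1/2}$ are at most $2\kappa^2$. Hence

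$$M_T\preceq M\preceq2\kappa^2mn\,M_T.\tag{5}$$

Uniform bounds of this kind are due to Monteiro, O'Neal and Tsuchiya [12].

Vavasis and Ye [18] gave the first IP method whose iteration count is independent of $b$ and $c$. They showed that $O(m^2)$ curved parts of the central path alternate with straight parts, and obtained $O(m^{7/2}\log(m\kappa))$ iterations. Lan, Monteiro and Tsuchiya [10] crossed the straight parts by trust-region steps. Dadush, Huiberts, Natura and Végh [6] improved the bound to $O(m^{5/2}\log m\log(m\kappa))$. They also showed how to nearly minimize $\log(m\kappa)$ by scaling the columns, and this scaling can be applied before our bound for arbitrary matrices.

Allamigeon, Dadush, Loho, Natura and Végh [2] bound the iterations by $O(\sqrt m\log m)$ times the sum of the "straight line complexities" of the variables. This sum can be of order $m^2$ already on networks. For general matrices, exponentially many steps may be necessary [1].

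Our description of the path by orders of magnitude follows [1, 2]. So does the division of the variables into those that stay constant and those that scale with $\mu$. The improvement comes from counting the places where the path bends, each weighted by the square root of the number of variables involved.

## 4. Separations

### 4.1. Cells and their defects

A *coloured system* is a subspace $W\subseteq\mathbb R^A$ whose elements are red, blue or white, with an integer *level* for each red or blue element. At a point $q=(i,j)\in\mathbb Z^2$, each element has a sign set $\Sigma_e(q)$:

- for a red element it is $\mathbb R$ if $i$ is at least its level, and $\mathbb R_+$ otherwise;
- for a blue element it is $\mathbb R_+$ if $j$ is at least its level, and $\{0\}$ otherwise;
- for a white element it is $\mathbb R_+$.

The dual cones $\Sigma^*$ of $\mathbb R$, $\mathbb R_+$ and $\{0\}$ are $\{0\}$, $\mathbb R_+$ and $\mathbb R$. Put

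$$\mathcal P(q)=W\cap\prod_e\Sigma_e(q),\qquad \mathcal D(q)=W^\perp\cap\prod_e\Sigma_e(q)^*.$$

As $q$ increases, $\mathcal P(q)$ grows and $\mathcal D(q)$ shrinks.

Let $\Phi(q)$ contain the elements $e$ for which $\Sigma_e(q)=\mathbb R$ or some $\xi\in\mathcal P(q)$ has $\xi_e>0$. This set grows with $q$. Vectors of $\mathcal P(q)$ are supported in $\Phi(q)$. By orthogonality, vectors of $\mathcal D(q)$ vanish on it. If $\Sigma_e(q)=\mathbb R_+$ and $e\notin\Phi(q)$, Farkas' lemma gives a $\delta\in\mathcal D(q)$ with $\delta_e>0$.

In $\mathbb Z^2$, a *column* has $i$ fixed and a *row* has $j$ fixed. A *cell* is a point $p=(i,j)$ together with its *box*, the square with corners $p^\pm=(i\pm10,j\pm10)$. A red element is *local* if its level is in $(i-10,i+10]$, and a blue one if its level is in $(j-10,j+10]$.

A *test pair* of the cell is a pair $\xi\in\mathcal P(p^+)$, $\delta\in\mathcal D(p^-)$. For a test pair write $\tau(S)=\sum_{e\in S}\xi_e\delta_e$. Then $\tau(A)=0$, and $\xi_e\delta_e\ge0$ unless $e$ is local.

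**Definition 4.1.** A *separation* of a cell is a pair of disjoint sets $B,N\subseteq A$ such that $B$ contains no local blue element, $N$ contains no local red element, and

$$\tau(B)\le0,\qquad\tau(N)\le0$$

for every test pair. The *defect* $\sigma(p)$ is the least number of elements omitted by a separation.

If a cell has no local blue element, then $(A,\emptyset)$ is a separation. The case of no local red element is symmetric. Thus only cells with local elements of both colours can have positive defect.

**Lemma 4.1.** *Let $(B,N)$ be a separation of a cell. Within the box, membership of $e$ in $\Phi(i,j)$ does not depend on $j$ if $e\in B$, and does not depend on $i$ if $e\in N$.*

**Proof:** Suppose that $e\in B$ lies in $\Phi(i,j)\setminus\Phi(i,j-1)$, with both points in the box. Its sign set is the same at the two points, so it must be $\mathbb R_+$. Choose $\xi\in\mathcal P(i,j)$ and $\delta\in\mathcal D(i,j-1)$, both positive on $e$. They form a test pair whose products can be negative only at local blue elements. Hence $\tau(B)>0$, a contradiction. The proof for $N$ is the same. □

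### 4.2. From separations to the central path

Fix $R=(Cm\kappa)^{100}$ and $\zeta=R^{-1/4}$, where $C$ is a sufficiently large absolute constant. We associate a coloured system with (1) as follows.

- An element with $x_e^*>0$ is red. Its level is the least $i$ such that $x_e^*\ge R^{-i}$.
- An element with $z_e^*>0$ is blue. Its level is the least $j$ such that $z_e^*\le R^j$.

The other elements are white. For an integer $t$, put

$$\sigma_t=\sum_i\sigma(i,i+t),\qquad I_t=[R^{t-1},R^{t+1}].$$

**Lemma 4.2.** *For each $t$ there are disjoint sets $B_t,N_t$, omitting at most $\sigma_t$ elements, such that*

$$\sum_{e\in B_t}x_ez_e\le x^*z+R^{t-2},\qquad\sum_{e\in N_t}x_ez_e\le xz^*+R^{t-2}\tag{6}$$

*for all feasible $x,z$ with $x^*z\le R^{t+2}$ and $xz^*\le R^{t+2}$. The same holds if the construction uses any larger value of $R$.*

**Proof:** Write $q_i=(i,i+t)$, and fix an optimal separation of each cell $q_i$. The vectors $x(1)-x^*$ and $z(1)-z^*$ show that $\Phi(q_i)=A$ for large $i$ and $\Phi(q_i)=\emptyset$ for small $i$. Let $\iota_e$ be the least $i$ with $e\in\Phi(q_i)$.

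Discard the elements omitted by any of the fixed separations. Put a remaining element $e$ in $B_t$ if $e\in\Phi(\iota_e,\iota_e+t-1)$, and in $N_t$ otherwise. Lemma 4.1 gives the following consistency property:

> If $(B,N)$ is the separation of $q_i$ and $i-10<\iota_e\le i+10$, then $e\in B_t$ implies $e\in B$, and $e\in N_t$ implies $e\in N$.

Decompose $\xi=x-x^*$ and $\delta=z-z^*$ into conforming elementary vectors. Take a term $g$ of the first and a term $h$ of the second, and define integers $a,a'$ by

$$R^{-a}\le\|g\|_\infty<R^{1-a},\qquad R^{a'+t}\le\|h\|_\infty<R^{a'+t+1}.$$

If $g_e<0$, then $x_e^*\ge|g_e|\ge R^{-a}/\kappa$. If $e$ is blue and $g_e\ne0$, then $0<g_e\le x_e$, so $z_e^*\le\kappa R^{a+t+2}$. Similarly, $h_e<0$ implies $z_e^*\ge R^{a'+t}/\kappa$, and a red $e$ with $h_e\neq0$ has $x_e^*\le\kappa R^{2-a'}$. Therefore

$$g\in\mathcal P(q_{a+3}),\qquad h\in\mathcal D(q_{a'-4}).\tag{7}$$

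If $a'\le a-5$, every product $g_eh_e$ has absolute value below $R^{t-3}$. Otherwise $(g,h)$ is a test pair of the cell $q_a$. Let $(B,N)$ be its separation. Every element with $g_eh_e\ne0$ satisfies $a-10<\iota_e\le a+10$. Consistency and $\tau(B)\le0$ then give, for the positive and negative parts of the products,

$$\sum_{B_t}(g_eh_e)_+\le\sum_B(g_eh_e)_+\le\sum_B(g_eh_e)_-\le\sum_{e\text{ red}}(g_eh_e)_-.$$

The decompositions conform in sign, so summing over all pairs yields

$$\sum_{B_t}(\xi_e\delta_e)_+\le\sum_{e\text{ red}}(\xi_e\delta_e)_-+m^3R^{t-3}.$$

Now $x_ez_e=\xi_e\delta_e+x_e^*z_e+x_ez_e^*$. The negative parts of red elements in $B_t$ cancel, and those of the other red elements are at most $x_e^*z_e$. Thus

$$\sum_{B_t}x_ez_e\le x^*z+\sum_{B_t}x_ez_e^*+m^3R^{t-3}.$$

Symmetrically,

$$\sum_{N_t}x_ez_e\le xz^*+\sum_{N_t}x_e^*z_e+m^3R^{t-3}.$$

It remains to bound the two sums on the right. Let $e\in B_t$ be blue. Its level is at most $\iota_e+t$, and by consistency it is not local at $q_{\iota_e}$. So $z_e^*\le R^{\iota_e+t-10}$. By (7), every term with $g_e\ne0$ has $a\ge\iota_e-3$. Hence $x_e\le mR^{4-\iota_e}$ and $x_ez_e^*\le mR^{t-6}$.

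Likewise, a red $e\in N_t$ has level at least $\iota_e$ and is not local at $q_{\iota_e}$, so $x_e^*<R^{-\iota_e-10}$. Every term with $h_e\ne0$ has $a'\le\iota_e+3$, so $x_e^*z_e\le mR^{t-6}$. This proves (6). □

Call $t$ *quiet* if $\sigma_t=0$. A *quiet stretch* is the union of the intervals $I_t$ over a maximal run of consecutive quiet integers.

**Lemma 4.3.** *If $t$ is not quiet, then $\ell_{B_t}$ has length $O(\sqrt{\sigma_t}\log R)$ on $I_t$. Along a quiet stretch, all the sets $B_t$ equal one set $B$, and $\ell_B$ has total length at most $\zeta$.*

**Proof:** Let $\mu<\mu'$ be the ends of $I_t$. Apply the first inequality of (6) to $(x(\mu'),z(\mu))$ and the second to $(x(\mu),z(\mu'))$. Adding them and using (4) gives

$$\sum_{B_t}\frac{x_e(\mu')}{x_e(\mu)}+\sum_{N_t}\frac{z_e(\mu')}{z_e(\mu)}\le m+\frac2R.$$

Since $\ln u\le u-1$, the logarithms of these ratios sum to at most $\sigma_t+2/R$. For an omitted element, (4) gives $x_e(\mu)z_e(\mu')\le2m\mu'$, so $z_e(\mu')/z_e(\mu)\le2mR^2$. Lemma 2.2 now proves the first claim. It also bounds the length by $R^{-1/3}$ when $t$ is quiet.

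On an interval whose ends have ratio at least $R$, only one set $B$ can make $\ell_B$ shorter than 1, because $x_ez_e=\mu$. Consecutive quiet integers therefore have the same set.

A stretch may be arbitrarily long, so we need summable estimates. Let $h\ge1$ be an integer, and suppose that no positive product $x_e^*z_f^*$ is within a factor $R^{22h}$ of $R^t$. Repeat the construction with $R^h$ in place of $R$ and $t'=\lfloor t/h\rfloor$ in place of $t$. No cell $(i,i+t')$ then has local elements of both colours, so $t'$ is quiet. Its interval contains $I_t$, and the length on $I_t$ is consequently at most $R^{-h/3}$.

For each $h$, the supposition fails for only $O(hm^2)$ integers $t$. The total length is therefore $O\big(m^2\sum_{h\ge1}hR^{-h/3}\big)\le\zeta$. □

Many pairs of weights may cross along a quiet stretch. The next lemma shows that these crossings do not affect the best basis.

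**Lemma 4.4.** *Let $I$ be a quiet stretch with set $B$. Let $\hat x_e(\mu)$ be constant for $e\in B$ and proportional to $\mu$ otherwise, and within a factor 2 of $x_e(\mu)$ on $I$. A basis that is 1-maximal for $\hat x(\mu)$ at one point of $I$ is 1-maximal throughout $I$.*

**Proof:** Suppose not. By continuity, at some $\mu\in I$ the basis is 1-maximal and has a tie $\hat x_e=\hat x_f=u$. Here $e$ is nonbasic, $f$ is a basic element on its fundamental circuit, and exactly one of them is in $B$.

Let $g\in W$ be the fundamental circuit vector with $g_e=1$, and let $h\in W^\perp$ be the fundamental cocircuit vector with $h_f=1$. Their supports meet in $\{e,f\}$, so $|\sum_{a\in B}g_ah_a|=|g_f|\ge1/\kappa$.

By maximality, $x(\mu)\ge u/2$ on the support of $g$, and $z(\mu)\ge\mu/(2u)$ on the support of $h$. Hence

$$x'=x(\mu)+\frac u{2\kappa}\,g,\qquad z'=z(\mu)+\frac\mu{2u\kappa}\,h$$

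are feasible, with $x'\le 2x(\mu)$ and $z'\le2z(\mu)$.

Take a quiet $t$ of the stretch with $\mu\in I_t$. Since $B_t\cup N_t=A$, (4) and (6) give

$$\Big|\sum_{a\in B}x_az_a-x^*z\Big|\le\mu/R$$

for $x\in\{x(\mu),x'\}$ and $z\in\{z(\mu),z'\}$. The alternating sum of these four expressions gives $\mu/(4\kappa^3)\le4\mu/R$, which is false. □

## 5. Finding separations

It remains to bound $\sum_p\sqrt{\sigma(p)}$. We treat graphs, then TU matrices, then their perturbations.

### 5.1. Graphs

Consider digraphs $H(q)$, $q\in\mathbb Z^2$, on a common node set, that grow with $q$. Their arcs are divided into *groups*, each with at most six end nodes, called its *terminals*. The groups have nonnegative integer weights with total $w$.

Each group also has integer *red marks* and *blue marks*, $r$ in all over the groups. The arcs of a group are the same in $H(i-1,j)$ and $H(i,j)$ unless $i$ is one of its red marks. They are the same in $H(i,j-1)$ and $H(i,j)$ unless $j$ is one of its blue marks. A mark is local to a cell under the same condition as a level. We assume that $r$, $w$ and the number of nodes are $m^{O(1)}$.

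Order the nodes, and call the first node of the strong component of $v$ in $H(q)$ the *root* of $v$ at $q$. We choose the order so that every node has at most $L=O(\log m)$ different roots along each row and each column.

A random order has this property with positive probability, by an argument familiar from [5, 16]. Along a line, the components of $v$ form a chain. Its roots are thus among the left-to-right minima of a random permutation. For a permutation of $\nu$ items, the number $Y$ of such minima satisfies $\mathbb E\,2^Y=\prod_{i\le\nu}(1+1/i)=\nu+1$. There are only $O(r+1)$ essentially different lines, so Markov's inequality and a union bound suffice.

For a cell $p$, let $o_p(v)$ be the root of $v$ at $p^+$. The *status* of $v$ at a point $q$ records whether $H(q)$ has a path from $o_p(v)$ to $v$, and whether it has one from $v$ to $o_p(v)$. Call $v$ *red-sensitive* at $p$ if its status varies along some row of the box. Call it *blue-sensitive* if its status varies along some column of the box.

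For a fixed root, each kind of path appears at most once along a line. Consequently,

$$\begin{gathered}\text{a node is red-sensitive at }O(L)\text{ cells of each row,}\\ \text{and blue-sensitive at }O(L)\text{ cells of each column.}\end{gathered}\tag{8}$$

A cell is *bad* if some group has a local red mark and a blue-sensitive terminal, or a local blue mark and a red-sensitive terminal. By (8) there are $O(rL)$ bad cells.

At a given cell, let $\mathcal G_B$ be the set of groups with no blue-sensitive terminal, and $\mathcal G_N$ the set of groups with no red-sensitive terminal. The remaining groups are *active*.

**Lemma 5.1.** *Let $p$ be a cell that is not bad. Take a nonnegative circulation in $H(p^+)$, and a node potential $\pi$ that does not decrease along any arc of $H(p^-)$. For a group $\beta$, let $\tau_\beta$ be the sum over its arcs of flow times potential increase. Then $\tau_\beta=0$ for $\beta\in\mathcal G_B\cap\mathcal G_N$, and*

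$$\sum_{\beta\in\mathcal G_B}\tau_\beta\le0,\qquad\sum_{\beta\in\mathcal G_N}\tau_\beta\le0.$$

**Proof:** It suffices to consider a directed cycle. Its nodes have a common root $o$ at $p^+$. A node that is sensitive to neither colour is strongly connected to $o$ in $H(p^-)$, so its potential is $\pi(o)$. This proves the first claim.

For the inequality on $\mathcal G_B$, we may assume that the cycle uses an arc of these groups. Consider a maximal subpath, from $v$ to $v'$, made of arcs of the other groups. The potential increases around the cycle sum to zero, so it is enough to show that $\pi(v')\ge\pi(v)$.

The nodes $v$ and $v'$ are not blue-sensitive. The groups on the subpath have no local red mark, since $p$ is not bad. So, for $p=(i,j)$, the subpath lies in $H'=H(i-10,j+10)$. If none of these groups has a local blue mark, the subpath lies in $H(p^-)$ and we are done.

Otherwise the subpath contains a node that is not red-sensitive, and that node is strongly connected to $o$ in $H'$. Thus $H'$ has paths from $v$ to $o$ and from $o$ to $v'$. Since $v$ and $v'$ are not blue-sensitive, $H(p^-)$ has such paths too. Hence $\pi(v)\le\pi(o)\le\pi(v')$.

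The inequality on $\mathcal G_N$ is symmetric. □

Define the *loss* of a cell to be $w$ if it is bad, and the total weight of its active groups otherwise.

**Lemma 5.2.** *The square roots of the losses of all cells sum to $O(r\sqrt w\log^{5/2}m)$.*

**Proof:** A cell with positive loss has local marks of both colours. Only $O(r)$ rows and $O(r)$ columns are therefore relevant.

Fix a positive integer $d\le r$ and divide the relevant rows into $O(r/d)$ consecutive batches of at most $d$ rows. The *band* $[j^-,j^+]$ of a batch extends from 10 below its first row to 10 above its last. Each integer belongs to $O(1)$ bands.

Call a cell $p=(i,j)$ in a batch *exceptional* if one of the following holds.

1. A terminal of a group with a local red mark has different roots at $(i+10,j^-)$ and $(i+10,j^+)$.
2. A terminal of a group with a local red mark $i'$ has different statuses at $(i',j^-)$ and $(i',j^+)$.
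3. A terminal of a group with a blue mark in the band is red-sensitive at $p$.

There are $O(rdL)$ exceptional cells. For conditions 1 and 2, the mark, terminal and column can be chosen in $O(r)$ ways. Each choice gives $O(L)$ rows at which the root changes, or at which a path to or from one of the roots appears. Each such row lies in the bands of $O(d)$ relevant rows. For condition 3, choose the mark and terminal in $O(r)$ ways and the row in $O(d)$ ways, and apply (8).

*Claim.* Within one batch, the nonexceptional cells at which a given node $v$ is red-sensitive lie in $O(L)$ columns.

Let $p=(i,j)$ be such a cell, and put $o=o_p(v)$. Suppose that $o$ reaches $v$ in $H(i',j')$ but not in $H(i'-1,j')$, with both points in the box. The other direction is handled by reversing all arcs.

Take a path from $o$ to $v$ in $H(i',j')$. It lies in the strong component of $v$ at $p^+$, and it uses a group with red mark $i'$. Since condition 1 fails, $o$ is also the root of $v$ at $(i+10,j^+)$. This leaves at most $L$ possibilities for $o$ in the whole batch.

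Consider the last arc of the path that is absent from $H(i'-1,j^-)$, and let $u$ be its head. Then $o$ does not reach $u$ in $H(i'-1,j')$, so $u$ is red-sensitive at $p$. The group of this arc has red mark $i'$, or a blue mark in $(j^-,j']$. The second case would satisfy condition 3, so the first holds.

Since condition 2 fails, $o$ reaches $u$, and hence $v$, in $H(i',j^-)$. Thus $i'$ is the first column in which $o$ reaches $v$ on row $j^-$. It is determined by $o$ and the direction, and $|i-i'|\le10$. This proves the claim.

By the claim and (8), a group is active at $O(L^2)$ nonexceptional cells of each batch. For $1\le s\le w$, the number of cells with loss at least $s$, including the bad ones, is therefore

$$O\Big(rdL+\frac{wrL^2}{ds}\Big).$$

This bound is also true for $d>r$, since only $O(r^2)$ cells are relevant. With $d=\lceil\sqrt{wL/s}\,\rceil$ it becomes $O(r\sqrt{w/s}\,L^{3/2})$. Multiplying by $\sqrt{2s}$ and summing over powers of two proves the lemma. □

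### 5.2. Totally unimodular matrices

A subspace is *regular* if it is the kernel of a TU matrix. We use Seymour's decomposition theorem [17] in the tree form of Dinitz and Kortsarz [7]:

> A regular matroid is obtained by 1-, 2- and 3-sums along the edges of a tree of polynomial total size. Each node of the tree, called a *piece*, is a graphic matroid, a cographic matroid, or a matroid obtained from $R_{10}$ by deleting elements and adding parallel ones. Nonadjacent pieces are disjoint. Adjacent pieces share nothing, one non-loop element, or a triangle.

We call the shared elements *virtual*. By splitting off parallel classes as separate graphic pieces, we may assume that pieces of the third kind have at most ten elements.

Keeping a parallel copy of each virtual element in the sums gives a regular matroid on all the elements. Represent it by the columns $a_f$ of a TU matrix. Such representations are unique up to row operations and signs of columns [14], so we may assume the following.

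- The dependencies among the original vectors form the given regular subspace.
- The dependencies in a graphic piece are the circulations of a digraph. Those in a cographic piece are the potential differences of a digraph.
- For a tree edge with shared set $F$, the spans of its two sides meet in the span of $F$.
- The three vectors of a shared triangle sum to zero.

We will divide the tree at centroids, as is also done in [3].

**Lemma 5.3.** *A coloured system on a regular subspace with $w\le m$ elements, of which $r$ are red or blue, satisfies*

$$\sum_p\sqrt{\sigma(p)}=O(r\sqrt w\log^{5/2}m).$$

**Proof:** *Reduction to one piece.* Fix a piece. Its *branches* are its own original elements and the components left by its removal from the tree. For a branch $\beta$, let $A_\beta$ be its set of original elements and $F_\beta$ the set it shares with the piece.

For a branch of the second kind, define

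$$K_\beta(q)=\Big\{\sum_{e\in A_\beta}\xi_ea_e:\ \xi_e\in\Sigma_e(q)\Big\}\cap\operatorname{span}F_\beta,$$

and give each $f\in F_\beta$ the sign set $\Sigma_f(q)=\{u:ua_f\in K_\beta(q)\}$. These sets grow with $q$. We claim that

$$K_\beta(q)=\sum_{f\in F_\beta}\Sigma_f(q)\,a_f.$$

This is clear if $|F_\beta|\le1$. For a triangle, any vector of its span is a nonnegative combination of two of its vectors, say $a_1$ and $a_2$. A vector of $K_\beta(q)$ thus gives a dependency on $A_\beta\cup\{a_1,a_2\}$. Decompose it into conforming multiples of dependencies with coefficients $0,\pm1$. Each term exhibits one of $0$, $a_1$, $a_2$ and $a_1+a_2=-a_3$ as a member of $K_\beta(q)$, which proves the claim.

Let $(\xi,\delta)$ be a test pair of $p$, and write $\delta_e=y\cdot a_e$. The vector $\sum_{A_\beta}\xi_ea_e$ belongs to $K_\beta(p^+)$. By the claim it equals $\sum_{F_\beta}\tilde\xi_fa_f$, with $\tilde\xi_f\in\Sigma_f(p^+)$. Put $\tilde\delta_f=y\cdot a_f$, which belongs to $\Sigma_f(p^-)^*$. On original elements of the piece, keep the values of $\xi$ and $\delta$. Then $\tilde\xi$ is a dependency of the piece, $\tilde\delta$ is orthogonal to all its dependencies, and

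$$\tau(A_\beta)=\sum_{f\in F_\beta}\tilde\xi_f\tilde\delta_f.\tag{9}$$

For a graphic piece, let $H(q)$ contain arc $f$ forwards if $1\in\Sigma_f(q)$, and backwards if $-1\in\Sigma_f(q)$. Take the sets $F_\beta$ as groups. By (9), Lemma 5.1 applies to the numbers $\tau(A_\beta)$. For a cographic piece, use $\Sigma_f(q)^*$ instead and reverse both coordinate axes. Now $\tilde\delta$ is the circulation and $\tilde\xi$ the potential difference, and the same conclusion holds.

*Clusters.* The whole tree is the cluster of depth 0. In a cluster with at least two original elements, choose a *centre* whose removal leaves subtrees with at most half of those elements each. These subtrees are the clusters of the next depth. A cluster $\mathcal C$ of depth $h$ has $w_{\mathcal C}\le w/2^h$ original elements, and its complement in the tree has at most $h$ components.

Let $r_{\mathcal C}$ be the number of coloured elements of $\mathcal C$. Call a cell *mixed* for $\mathcal C$ if $\mathcal C$ contains local elements of both colours. We assign a loss $\sigma_{\mathcal C}(p)$ to mixed cells, and loss zero to the others.

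Suppose first that the centre is graphic or cographic. Give each branch a weight equal to its number of original elements in $\mathcal C$. For a branch contained in $\mathcal C$, use the levels of its coloured elements as marks.

At most $h$ branches extend outside $\mathcal C$. Give each of these, as red marks, all integers within 20 of a red level of $\mathcal C$, and similarly for blue. Evaluate its sign sets after rounding each coordinate down to a mark, or up to the least mark if none lies below. This rounding changes nothing in the box of a mixed cell.

There are $O((h+1)r_{\mathcal C})$ marks in all. With the loss defined as in Section 5.1, Lemma 5.2 gives

$$\sum_p\sqrt{\sigma_{\mathcal C}(p)}=O\big((h+1)\,r_{\mathcal C}\sqrt{w_{\mathcal C}}\,\log^{5/2}m\big).\tag{10}$$

Suppose next that the centre is of the third kind. Call a mixed cell bad, with loss $w_{\mathcal C}$, if one of its at most ten sign sets varies in the box. Mixed cells lie in $O(r_{\mathcal C})$ rows and columns, and each sign set changes at most twice along a line. So there are $O(r_{\mathcal C})$ bad cells, and (10) holds again.

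At any other mixed cell, all products $\tilde\xi_f\tilde\delta_f$ are nonnegative and sum to zero. Every $\tau(A_\beta)$ then vanishes. We regard all branches as members of $\mathcal G_B\cap\mathcal G_N$ and assign loss zero.

*Construction of a separation.* Fix $p$. We process clusters from the top. The invariant is that $\tau$ vanishes, for every test pair, on each component outside the current cluster. It then also vanishes on the cluster.

If the cell is not mixed for the cluster, put all its elements in $B$ or all in $N$, as its local colour requires. If the cell is bad, omit all its elements. Otherwise treat the elements of $\mathcal C$ in each branch as follows.

- For a branch in $\mathcal G_B\setminus\mathcal G_N$, put them in $B$. Such a branch has a red-sensitive terminal, and hence no local blue mark.
- For a branch in $\mathcal G_N\setminus\mathcal G_B$, put them in $N$.
- For an active branch, omit them.
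- For a branch in $\mathcal G_B\cap\mathcal G_N$, we have $\tau(A_\beta)=0$. The invariant holds for the corresponding smaller cluster, or single element, and we recurse.

Components outside $\mathcal C$ contribute nothing to $\tau(A_\beta)$. By Lemma 5.1, the sets added to $B$ and to $N$ at each stage therefore have $\tau\le0$. The result is a separation, and $\sigma(p)\le\sum_{\mathcal C}\sigma_{\mathcal C}(p)$.

Clusters of equal depth are disjoint. Summing (10), and using subadditivity of the square root and $\sum_h(h+1)2^{-h/2}=O(1)$, proves the lemma. □

### 5.3. Perturbations of low rank

Let $E_0$ be TU with $\operatorname{rank}(E-E_0)=k$, and put $W_0=\ker E_0$. The intersection $W\cap W_0$ has codimension at most $k$ in each of the two spaces.

Write $W[S]$ for the vectors of $W$ supported in $S$. With $\Phi$ defined by the system on $W$, put

$$\psi(q)=\dim\frac{W[\Phi(q)]+W_0}{W_0}+\dim\frac{W_0[\Phi(q)]+W}{W}.$$

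This function is nondecreasing and takes integer values in $[0,2k]$. Where it is constant, the perturbation has no effect.

**Lemma 5.4.** *Let $q^-\le q^+$ and $A'=\Phi(q^+)\setminus\Phi(q^-)$, and let $W'$ be the projection of $W[\Phi(q^+)]$ on $A'$. For a cell whose box lies between $q^-$ and $q^+$, the defect for $W$ is at most the defect for $W'$, and so at most $|A'|$. If $\psi(q^-)=\psi(q^+)$, then $W'$ is regular.*

**Proof:** In a test pair, $\xi$ is supported in $\Phi(q^+)$ and $\delta$ vanishes on $\Phi(q^-)$. Their restrictions to $A'$ thus form a test pair for $W'$, and their products vanish outside $A'$. A separation for $W'$ extends to $A$ by putting the other local blue elements in $N$ and the remaining ones in $B$.

Suppose that $\psi(q^-)=\psi(q^+)$. Every vector of $W[\Phi(q^+)]$ is then the sum of a vector of $W[\Phi(q^-)]$ and a vector of $W_0$. The latter is supported in $\Phi(q^+)$ and has the same restriction to $A'$. The same holds with $W$ and $W_0$ exchanged. So $W'$ is also the projection of $W_0[\Phi(q^+)]$, which is a minor of a regular subspace. □

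We can now prove the main counting result.

**Theorem 5.5.** *Every coloured system on $W=\ker E$ satisfies*

$$\sum_p\sqrt{\sigma(p)}=O\big(\sqrt{k+1}\;m^{3/2}\log^{7/2}m\big).$$

**Proof:** Let $\omega(i)$ be the number of red elements local to column $i$, and retain only columns with $\omega(i)>0$. These numbers sum to at most $20m$. Choose a power of two $D$ with $20m\le D<40m$.

For a power of two $s\le D$, put $r=D/s$. Divide the columns into at most $s$ strips according to the value of $\lfloor\sum_{i'<i}\omega(i')/r\rfloor$. A strip has at most $r$ columns. Without its last column, it has total weight at most $r$. Divide the rows in the same way, using the blue elements.

A *block* $Q$ is the product of a nonempty column strip and a nonempty row strip. When $s$ doubles, each block splits into at most four. Let $Q^-$ and $Q^+$ be the corners of the smallest rectangle containing the boxes of its cells. Put $w_Q=|\Phi(Q^+)|-|\Phi(Q^-)|$, and call $Q$ *tame* if $\psi(Q^+)=\psi(Q^-)$.

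If $Q_1$ lies 20 nonempty strips beyond $Q$ in both directions, then $Q^+\le Q_1^-$. The blocks for a given $s$ can therefore be divided into $O(s)$ chains along which increments of monotone functions telescope. It follows that $\sum_Qw_Q=O(sm)$ and that only $O(sk)$ blocks are not tame.

Start with $s=1$, and split blocks until they are tame or $r=1$. For each $s$ there are $O(s(k+1))$ final blocks. Consider one of them. Its last row and column contain at most $2r$ cells, each of defect at most $w_Q$.

If other cells remain, the block is tame. Apply Lemma 5.4 to the smallest rectangle containing their boxes. This gives a regular system with at most $w_Q$ elements. At most $2r$ of them change sign set in the rectangle. The others have sign set $\mathbb R_+$ there, since they belong to $A'$, and can be regarded as white. By Lemma 5.3, the whole block contributes $O(r\sqrt{w_Q}\log^{5/2}m)$.

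By the Cauchy–Schwarz inequality, the final blocks for a given $s$ contribute

$$O\Big(\frac ms\sqrt{s(k+1)}\,\sqrt{sm}\,\log^{5/2}m\Big)=O\big(\sqrt{k+1}\,m^{3/2}\log^{5/2}m\big).$$

There are $O(\log m)$ values of $s$. □

## 6. Following the central path

Fix a sufficiently small absolute constant $\eta>0$, and take $C$ large enough that $\zeta\le\eta$.

**Theorem 6.1.** *If (1) and its dual are strictly feasible, then $(0,\infty)$ is covered by $O(\Lambda)$ relatively closed intervals $I$ with the following properties.*

1. *For some $B\subseteq A$, the curve $\ell_B$ has length at most $\eta$ on $I$.*
2. *One basis $T$ is 2-maximal for $\theta(\mu)$, and hence satisfies (5), at every $\mu\in I$.*
3. *Either $I$ is a quiet stretch, or its ends have ratio at most $e^\eta$.*

**Proof:** Theorem 5.5 bounds $\sum_t\sqrt{\sigma_t}$. By Lemma 4.3, an interval $I_t$ with $\sigma_t>0$ can be cut into $O(\sqrt{\sigma_t}\log R)$ parts satisfying properties 1 and 3. This gives $O(\Lambda)$ intervals. On each of them, every ratio $\theta_e/\theta_f$ varies by a factor of at most $e^{8\eta}\le2$. A maximum-weight basis at any of its points therefore satisfies property 2.

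The number of quiet stretches exceeds the number of nonquiet integers by at most one. Each stretch satisfies property 1 by Lemma 4.3. For property 2, apply Lemma 4.4 with $\hat x$ equal to $x$ at one point of the stretch. Then $\hat x$ and $x$ differ by a factor of at most $e^\zeta$ throughout. □

Lemma 4.4 also suggests how to cross a quiet stretch without knowing where it ends: it suffices to solve systems in the current basis.

Given a positive feasible pair $(x,z)$ and a set $B$, define for $0\le\lambda\le1$

$$\bar x(\lambda)=(x_B,\ \lambda x_{A\setminus B}),\qquad\bar z(\lambda)=(\lambda z_B,\ z_{A\setminus B}).$$

For a basis $T$, let $x^T(\lambda)$ be the solution of $Ex=b$ that agrees with $\bar x(\lambda)$ outside $T$. Let $z^T(\lambda)$ be the vector of $c+W^\perp$ that agrees with $\bar z(\lambda)$ on $T$. These vectors are affine in $\lambda$ and equal $(x,z)$ at $\lambda=1$. A ratio test finds the least $\lambda\in[0,1]$ such that

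$$|x^T(\lambda)-\bar x(\lambda)|\le\frac{\bar x(\lambda)}{100m},\qquad|z^T(\lambda)-\bar z(\lambda)|\le\frac{\bar z(\lambda)}{100m}.\tag{11}$$

The following procedure adds this step to the predictor-corrector method of [11].

> **Procedure** FollowPath$(x,z)$
>
> **repeat**
>
> 1. Take centring steps until $(x,z)\in\mathcal N(\zeta)$.
> 2. Compute the predictor direction, and set $B=\{e:\Delta x_e>-x_e/2\}$. Take the largest step $\alpha\le1/2$ whose whole segment lies in $\mathcal N(1/4)$. Centre again into $\mathcal N(\zeta)$.
> 3. Find a maximum-weight basis $T$ for $\theta=x/z$, and the least $\lambda$ satisfying (11). If $\lambda\le1/2$, move to $(x^T(\lambda),z^T(\lambda))$.
>
> **until** $xz=0$.

**Theorem 6.2.** *Started at any point of $\mathcal N(1/4)$ and run in exact arithmetic, FollowPath finds an optimal pair in $O(\Lambda)$ iterations. Each iteration uses one maximum-weight basis and $O(\log\log(m\kappa))$ systems (2).*

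The procedure needs neither $k$ nor $E_0$. An upper bound on $\kappa$ may replace $\kappa$, both in $\zeta$ and in these estimates.

**Proof:** Quadratic convergence of centring gives the number of systems. Under (11), each product $x_e^T(\lambda)z_e^T(\lambda)$ is within relative error $3/(100m)$ of $\lambda x_ez_e$. Step 3 thus stays in $\mathcal N(1/4)$, or ends at an optimum if $\lambda=0$. No step increases the parameter.

Let an iteration start at parameter $\mu$. Choose an interval $I$ of Theorem 6.1 containing $\mu$, with $\mu_1=\inf I<\mu$. We show that the parameter is at most $\mu_1$ after two iterations. This proves the theorem.

*The predictor step.* Take $\alpha\le1/2$ such that $\mu'=(1-\alpha)\mu\in I$. Put $u=x(\mu')-x$ and $v=z(\mu')-z$. By Lemma 2.1 and property 1, all the ratios $u_e/x_e$ and $v_e/z_e$ are bounded, and one of the two for each $e$ forms a vector of norm $O(\eta)$. Hence the componentwise product satisfies $\|u\circ v\|=O(\eta\mu)$.

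The predictor equations give

$$Z(u-\alpha\Delta x)+X(v-\alpha\Delta z)=(1-\alpha)(\mu\mathbf 1-Xz)-u\circ v.$$

After multiplication by $(XZ)^{-1/2}$, the two terms on the left are orthogonal. Therefore

$$\|(u-\alpha\Delta x)/x\|+\|(v-\alpha\Delta z)/z\|=O(\eta).$$

The point at step $\alpha$ has parameter $\mu'$ and is within relative distance $O(\eta)$ of $(x(\mu'),z(\mu'))$. It thus belongs to $\mathcal N(1/4)$. So Step 2 lowers the parameter to at most $\max(\mu_1,\mu/2)$.

If the new parameter still exceeds $\mu_1$, then $I$ is a quiet stretch and $\alpha=1/2$. The last estimate shows that $\Delta x_e/x_e=O(\eta)$ on the set of the stretch, and $\Delta x_e/x_e=-1+O(\eta)$ elsewhere. Step 2 has therefore identified that set correctly.

*The basis step.* In this remaining case, let $(x,z)$ and $\mu$ now denote the values after Step 2. Suppose that $\lambda\mu\in I$. By Lemmas 2.1 and 4.3, $\bar x(\lambda)$ and $\bar z(\lambda)$ agree with $x(\lambda\mu)$ and $z(\lambda\mu)$ up to relative error $O(\zeta)$.

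Apply Lemma 4.4 with $\hat x_e(\mu)=\sqrt{\mu\theta_e}$. Whenever $f\in T$ lies on the fundamental circuit of $e\notin T$, it gives

$$\bar x_e(\lambda)\le2\bar x_f(\lambda),\qquad\bar z_f(\lambda)\le2\bar z_e(\lambda).$$

The vector $x^T(\lambda)-x(\lambda\mu)$ lies in $W$, and its nonbasic entries are $O(\zeta)\bar x_e(\lambda)$. Its basic entries are consequently $O(m\kappa\zeta)\bar x_f(\lambda)$. In the same way, the errors of $z^T(\lambda)$ on $T$ induce relative errors $O(m\kappa\zeta)$ outside $T$.

Hence (11) holds for every such $\lambda$, and by continuity for $\lambda=\mu_1/\mu$. If $\mu_1=0$, the procedure reaches an optimum. Otherwise the parameter is at most $2\mu_1$ after Step 3, and at most $\mu_1$ after the next predictor step. □

## 7. Limits to further improvements

The exponent $3/2$ cannot be lowered by allowing a much wider neighbourhood. Nor can it be lowered by replacing trees with triangulated subgraphs, such as the brother-connected trees of [9], even if their arcs may be reweighted.

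**Theorem 7.1.** *For every integer $s\ge1$ and every $\Gamma\ge1$, there is an uncapacitated MCF problem with $m=14s^2$ arcs, strictly feasible together with its dual, that has the following properties.*

1. *Any polygonal path of feasible pairs with $x_ez_e\ge xz/(\Gamma m)$ for all $e$, going from a sufficiently large gap to gap at most 1, has at least $s^3$ segments.*
2. *Suppose that $(0,\infty)$ is covered by intervals, each assigned a triangulated subgraph. Suppose also that, at every $\mu$ of an interval, some positive weights on its subgraph precondition $M(\mu)$ with condition number at most $\Gamma$. Then there are at least $s^3$ intervals.*

**Proof:** Choose an integer $\rho>8m^2\Gamma$, and put $D=10s^2$. A *bundle* consists of $s$ parallel arcs, indexed by $l=1,\dots,s$. For $1\le h,h'\le s$, define the following types of bundle.

| Type | Capacity $u_l$ | Cost $c_l$ |
|---|---|---|
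| $P_h$ | $\rho^{lD+2h}$ | $\rho^{lD-D/2}$ |
| $Q_{h'}$ | $\rho^{lD+D/2}$ | $\rho^{lD+2sh'}$ |

Take a root $o$. For each of the $2s$ types $P$, add nodes $v_P,w_P$ and two bundles of that type, one from $o$ to $v_P$ and one from $w_P$ to $o$.

For each pair $P=P_h$, $Q=Q_{h'}$, add six uncapacitated arcs of cost zero. Two form a path from $v_P$ to $w_Q$ through a new node. The other four join a new node $y_{PQ}$ to the network, entering from $v_P,v_Q$ and leaving towards $w_P,w_Q$. All deficits are zero, so the zero flow is optimal.

Now remove capacities in the usual way. An arc $(v,w)$ of capacity $u$ becomes a new node of demand $u$, entered by an arc from $v$ carrying the original flow and an arc from $w$ carrying the slack. The supply of $w$ increases by $u$.

The resulting network is simple, bipartite and acyclic, with $14s^2$ arcs. Acyclicity gives strict dual feasibility. Strict primal feasibility holds because every original arc lies on a directed cycle.

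For a type $P$, put $\phi_P(g)=\max_l\min(u_l,g/c_l)$. At gap $g$, any original arc incident with $v_P$ or $w_P$ carries at most $s\phi_P(g)$.

Conversely, let $(x,z)$ have gap $g$ and satisfy the neighbourhood condition. A feasible $x'$ of cost at most $g$ has $x'z\le2g$ by (4). Hence

$$x_e\ge x'_e/(2m\Gamma).\tag{12}$$

In particular, we may take for $x'$ a flow of $\min(\phi_P,\phi_Q)/2$ on a cycle through the best arcs of two bundles of types $P$ and $Q$.

For $g=\rho^{2lD+a}$ with $0\le a\le D/2$, arc $l$ is best in every bundle. Thus

$$\phi_{P_h}(g)=\rho^{lD+2h},\qquad\phi_{Q_{h'}}(g)=\rho^{lD+a-2sh'}.$$

The two values coincide at $g_0=\rho^{2lD+2h+2sh'}$; call their common value $\phi$. There are $s^3$ such crossings, and their intervals $J=[g_0/\rho,\rho g_0]$ have disjoint interiors. Throughout $J$ we have $\phi_P=\phi$ and $\phi_Q=\phi g/g_0$.

For property 1, suppose that one segment covers all the gaps in $J$. Let $e$ be an arc of the two-arc path from $v_P$ to $w_Q$. On the segment, $x_e$ is an affine function of the gap. It is at most $s\phi/\rho$ at the lower end of $J$, and at most $s\phi$ at the upper end. So $x_e\le2s\phi/\rho$ at $g_0$. But (12) gives $x_e\ge\phi/(4m\Gamma)$ there, a contradiction. The interior of each $J$ therefore contains the gap of a vertex of the path.

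For property 2, a connected triangulated subgraph of a simple bipartite graph is a tree. We show that no spanning tree serves at both ends of $J$.

At the lower end, $\phi_P=\rho\phi_Q$. On the central path, (12) holds with $\Gamma=1$. Hence there is a three-arc path from $y_{PQ}$ to $o$, through $v_P$, whose flows are all at least $\phi_P/(4m)$. For the slack arc of this path, apply (12) to the original zero flow. The effective resistance between $y_{PQ}$ and $o$ is thus at most $48m^2\mu/\phi_P^2$.

On the other hand, each of $v_Q,w_Q$ is separated from $y_{PQ}$ by a cut whose arcs carry at most $s\phi_Q$. For $w_Q$, take the node alone. For $v_Q$, add the nodes that subdivide its bundle. Their effective resistances to $y_{PQ}$ are therefore at least $\mu/(m^2\phi_Q^2)$.

The ratio of these two bounds is $\rho^2/(48m^4)>\Gamma$. A preconditioner with condition number at most $\Gamma$ preserves ratios of effective resistances within that factor. In a tree, resistance increases along a path. So the tree path from $y_{PQ}$ to $o$ cannot begin with $v_Q$ or $w_Q$.

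At the upper end of $J$, the same argument excludes $v_P$ and $w_P$. These four nodes are all the neighbours of $y_{PQ}$, so no tree serves at both ends. The lower ends of the $s^3$ intervals $J$ must consequently belong to different intervals of the cover. □

## 8. Conclusion

For strictly feasible linear programs with a TU matrix, the worst-case number of path-following steps is $m^{3/2}$ up to logarithmic factors. So is the number of bases needed to keep the preconditioned systems polynomially conditioned along the central path. Both statements remain true after adding a fixed number of side constraints and side variables with polynomially bounded integer coefficients. The maximum-weight basis has a second use besides preconditioning: one step computed from it crosses a quiet stretch of any length.

Two questions remain. We have not shown that the factor $\sqrt{k+1}$ is necessary when $k$ grows. We have also assumed that the Newton systems are solved exactly, and we do not know the least total number of conjugate gradient iterations needed when they are solved approximately.
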